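# Sampling from a Clean Score Estimate: Sharp Thresholds with Applications to Private Score Release

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Hung, Wu and Yu (2026) determined how accurately one can privately estimate the score of a $\xi$-sub-Gaussian density whose score is locally Hölder with constant $L$. To generate samples, they release a private histogram alongside the score. We ask how well one can sample from the score estimate alone.

The answer is governed by $\kappa=\xi^2L$, which does not appear in the exponents of the estimation rates. Given an estimate with $L^2$ error $\varepsilon$, the minimax total variation error is of order $\varepsilon$ if $\kappa<7+4\sqrt2$, and equals $\varepsilon^{16(\kappa-1)/(\kappa+1)^2+o(1)}$ otherwise. The proof has two parts of independent interest. First, in every fixed dimension the class satisfies a uniform log-Sobolev inequality exactly when $\kappa<3$, a uniform Poincaré inequality exactly when $\kappa\le3$, and a weak Poincaré inequality with an explicit sharp exponent when $\kappa>3$. Second, for every target with a Hölder score, warm-started Langevin Monte Carlo stopped at a uniformly random time matches a two-point lower bound for all samplers, up to a numerical multiple of the warm-start constant. As an application, we determine the sampling accuracy guaranteed by a private score release without a histogram.

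## 1 Introduction

### 1.1 Clean scores and sampling

The score $s_\rho=\nabla\log\rho$ determines a positive density $\rho$, and Langevin dynamics converts it into samples. We call it the *clean* score, to distinguish it from the scores of the noised distributions used by diffusion models. An estimate $\hat s$ is usually judged by the loss
$$R(\hat s,\rho)=\int|\hat s(x)-s_\rho(x)|^2\rho(x)\,dx .$$
This loss gives little weight to a valley of low density, although the score in the valley fixes the relative mass of the modes on its two sides. Without further assumptions, a small loss therefore gives no control in total variation (Wenliang and Kanagawa, 2020; Koehler, Heckett and Risteski, 2023).

### 1.2 Private score release

Gao, Hung, Wu and Yu (2026) find the private minimax rate for this loss, up to logarithms, over $\xi$-sub-Gaussian densities with locally $(L,\gamma)$-Hölder scores. They show that this class is nonempty exactly when $\kappa=\xi^2L\ge1$, and they work with $\kappa>2$. The value of $\kappa$ then affects only their constants. Their sampler spends half of the privacy budget on a histogram, which supplies the mass of each region directly.

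The two assumptions defining this class limit how much the loss can miss. Smoothness forces a deep valley to be wide, and sub-Gaussianity forces whatever lies behind a wide valley to be light. This leads to the following questions:

> *How accurately does an estimate of the clean score determine a distribution in this class? Can a simple sampler attain that accuracy?*

### 1.3 Our contributions

Define
$$\theta(\kappa)=1\quad\text{for }1<\kappa\le3,\qquad\theta(\kappa)=\frac{(\kappa+1)^2}{8(\kappa-1)}\quad\text{for }\kappa>3.\tag{1}$$
Then $\theta(\kappa)<2$ exactly when $\kappa<7+4\sqrt2\approx12.66$. We establish the following worst-case behavior, in each fixed dimension and for each $\gamma\in(0,1]$.

| Range of $\kappa$ | Uniform inequality | Exact Langevin error at time $T$ | Best error from an $\varepsilon$-accurate score |
|---|---|---|---|
| $1<\kappa<3$ | log-Sobolev | exponentially small | $\asymp\varepsilon$ |
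| $\kappa=3$ | Poincaré, not log-Sobolev | exponentially small | $\asymp\varepsilon$ |
| $3<\kappa<7+4\sqrt2$ | weak Poincaré only | $T^{-1/(\theta-1)+o(1)}$ | $\asymp\varepsilon$ |
| $\kappa\ge7+4\sqrt2$ | weak Poincaré only | $T^{-1/(\theta-1)+o(1)}$ | $\varepsilon^{2/\theta+o(1)}$ |

**Sharp functional inequalities.** More generally, for $\xi$-sub-Gaussian densities $e^{-V}$ with $-KI\preceq\nabla^2V\preceq LI$, we locate the log-Sobolev threshold at $\xi^2=1/K+2/L$. We also settle the critical case and find the exponent beyond it.

**An optimal sampler for every target.** We show that randomly stopped Langevin Monte Carlo (LMC) attains a target-specific lower bound. This result is dimension-free given a warm start, and assumes no functional inequality or tail bound. For every $\kappa>3$, it improves the exponent given by the usual Girsanov analysis.

**Application to private score release.** We obtain a private sampler that uses no histogram, and show that its exponent is the best that a score risk bound can guarantee.

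### 1.4 Other related works

**Functional inequalities from tails and curvature.** Wang's criterion gives a log-Sobolev inequality when $\nabla^2V\succeq-KI$ and $\xi^2<1/K$ (Wang, 2001). It is optimal without an upper curvature bound (Chen and Wang, 2007). For $K=L$ it requires $\kappa<1$, where our class is empty.

For a $\tau$-sub-Gaussian law convolved with $N(0,\sigma^2I)$, a log-Sobolev inequality holds if $\tau<\sigma$ (Wang and Wang, 2016; see also Chen, Chewi and Niles-Weed, 2021), and can fail if $\tau>\sigma$ (Block, Jia, Polyanskiy and Rakhlin, 2022). The last paper also proves a one-dimensional tail-to-density estimate for such convolutions, whose exponent corresponds to the case $K=\infty$ of ours. Our threshold contains both known thresholds as limiting cases. Weak Poincaré inequalities and their use in bounding mixing come from Röckner and Wang (2001).

**Langevin dynamics with an estimated score.** Lee, Lu and Tan (2022) analyze $L^2$-accurate scores under a log-Sobolev inequality. For mixtures, Koehler, Lee and Vuong (2024) obtain an error of $\varepsilon\sqrt T$ plus a mixing term by initializing at the data. Cao, Chen, Sridharan and Wu (2026) show that Langevin dynamics can fail from a cold start in high dimension, and also as $T\to\infty$. Our use of a warm start and a finite horizon is consistent with these failures.

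We take uniformly random stopping from Balasubramanian et al. (2022), who prove Fisher information guarantees. Bounding the bias of time averages through a path-space divergence is an idea from uncertainty quantification; see Birrell, Katsoulakis and Rey-Bellet (2019). There the divergence is averaged under the perturbed process. Using the Hellinger distance lets us measure the score error under the target instead.

**Noised scores.** Giapitzakis, Moitra, Risteski and Rohatgi (2026) and Dennehy, Muthukumar, Willett and Chandramoorthy (2026) study what can be recovered from score estimates along a forward noising process. That setting provides more information than ours.

### 1.5 Organization

Section 2 gives the background. Section 3 presents the functional inequalities, Section 4 the sampling results, and Section 5 the application to privacy. Section 6 lists open questions. The proofs are in the appendices.

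### 1.6 Notation

We write $|\cdot|$ for the Euclidean norm, $\rho(f)=\int f\rho$ and $\mathcal E_\rho(f)=\rho(|\nabla f|^2)$. The norm $\|\cdot\|_1$ and inner products of functions are taken under $\rho$. Test functions belong to the weighted Sobolev space $H^1(\rho)$, in which $C_c^\infty$ is dense. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $d$ and the parameters of the class. They may change from line to line.

## 2 Preliminaries

### 2.1 Distribution classes

A law with mean $\mu$ is $\xi$-sub-Gaussian if $\mathbb Ee^{\langle u,X-\mu\rangle}\le e^{\xi^2|u|^2/2}$ for all $u$. Let $\xi,L,M>0$ and $\gamma\in(0,1]$. The class $\mathcal P=\mathcal P_{\xi,L,\gamma,M}$ of Gao et al. consists of the positive $C^1$ densities on $\mathbb R^d$ that are $\xi$-sub-Gaussian, have $|\mu|\le M$, and satisfy
$$|s_\rho(x)-s_\rho(y)|\le L|x-y|^\gamma\qquad\text{for }|x-y|\le1.\tag{2}$$
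We assume $\kappa=\xi^2L>1$ throughout. Cutting a segment into unit pieces and a remainder gives, for all $x,y$,
$$|s_\rho(x)-s_\rho(y)|\le L|x-y|+L\min\{1,|x-y|^\gamma\}.\tag{3}$$

For $K\in(0,\infty]$ and $\Delta\ge0$, let $\mathcal G(\xi,K,L,\Delta)$ be the class of $\xi$-sub-Gaussian densities $e^{-V}$ with $V\in C^1$ and
$$-K|x-y|^2-\Delta|x-y|\le\langle\nabla V(x)-\nabla V(y),x-y\rangle\le L|x-y|^2+\Delta|x-y|.\tag{4}$$
By (3), $\mathcal P\subseteq\mathcal G(\xi,L,L,L)$.

### 2.2 Langevin diffusion

Under (2), the diffusion $dX_t=s_\rho(X_t)\,dt+\sqrt2\,dB_t$ is non-explosive and reversible with respect to $\rho$. Write $P_t$ for its semigroup and $\mathcal L$ for its generator. Then
$$\mathcal E_\rho(f)=-\langle f,\mathcal Lf\rangle,\qquad\langle f,f-P_tf\rangle\le t\,\mathcal E_\rho(f),\tag{5}$$
where the identity holds on the domain of $\mathcal L$ and the inequality follows from the spectral theorem.

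The Poincaré and log-Sobolev inequalities read $\operatorname{Var}_\rho(f)\le C\mathcal E_\rho(f)$ and $\operatorname{Ent}_\rho(f^2)\le C\mathcal E_\rho(f)$. We call them *uniform* over a class if one constant serves all its members.

### 2.3 Differential privacy

A mechanism is $(\alpha,\beta)$-differentially private (DP) if replacing one observation changes the probability $p$ of any output event to at most $e^\alpha p+\beta$. Privacy is preserved by post-processing. Adding Laplace noise of scale $\delta/\alpha$ to a statistic of sensitivity $\delta$ is $(\alpha,0)$-DP (Dwork et al., 2006).

## 3 Sharp functional inequalities

The thresholds are expressed through the quantities
$$a=\frac1K+\frac1L,\qquad b=\xi^2-\frac1L>0,\qquad\theta=\frac{(a+b)^2}{4ab}\quad\text{when }b>a.$$
To leading order, a critical point of $V$ at distance $r$ from the mode has height at most $r^2/(2a)$ because of curvature, and at least $r^2/(2b)$ because of the tails. Distant critical points can therefore exist only if $b\ge a$.

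**Theorem 1.** *The following hold uniformly over $\rho\in\mathcal G(\xi,K,L,\Delta)$.*

1. *If $b<a$, then $\rho$ satisfies a log-Sobolev inequality.*
2. *If $b\le a$, then $\rho$ satisfies a Poincaré inequality.*
3. *If $b>a$, then for all $\ell\ge1$ and all $f$ with values in $[0,1]$,*
$$\operatorname{Var}_\rho(f)\le e^{(\theta-1)\ell+C\sqrt\ell}\,\mathcal E_\rho(f)+e^{-\ell+C\sqrt\ell}.\tag{6}$$

*For $K<\infty$, each statement is sharp. If $b=a$, there is no uniform log-Sobolev inequality. If $b>a$, there is no uniform Poincaré inequality, and $\theta$ cannot be decreased in (6). When $K=L$, the counterexamples belong to $\mathcal P$.*

We prove the inequalities in Appendix A and their sharpness in Appendix B. For $K=L$, the condition $b<a$ becomes $\kappa<3$, and $\theta$ agrees with (1). Langevin diffusion thus converges exponentially from a warm start, uniformly over $\mathcal P$, when $\kappa\le3$. Beyond the threshold, the rate is polynomial.

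**Corollary 2.** *Let $\kappa>3$, and let $X_0$ be uniform on the unit ball. As $T\to\infty$,*
$$\sup_{\rho\in\mathcal P}\mathrm{TV}(\operatorname{Law}(X_T),\rho)=T^{-8(\kappa-1)/(\kappa-3)^2}\,e^{O(\sqrt{\log T})}.$$

For log-concave measures, a recent preprint (OpenAI, 2026) derives a dimension-free log-Sobolev inequality from sub-Gaussianity, as conjectured by Bizeul (2023). In our class, dependence on the dimension is unavoidable.

**Proposition 3.** *For every $\kappa>1$ there is $c_\kappa>0$ such that, for all large $d$, some $\rho\in\mathcal P$ has Poincaré constant at least $e^{c_\kappa d}/L$.*

Corollary 2 and Proposition 3 are proved in Appendices B.3 and B.4.

## 4 Sampling from a clean score estimate

### 4.1 Problem setup

A sampler is any map $\Psi$ from vector fields to probability laws, with no computational restriction. The minimax error is
$$\mathfrak M(\varepsilon)=\inf_\Psi\ \sup\big\{\mathrm{TV}(\Psi(\hat s),\rho):\ \rho\in\mathcal P,\ R(\hat s,\rho)\le\varepsilon^2\big\}.$$
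We measure the difficulty of an individual target by the modulus
$$\omega_\rho(\varepsilon)=\sup\big\{\|f-\rho(f)\|_1:\ 0\le f\le1,\ \mathcal E_\rho(f)\le\varepsilon^2\big\}.$$
Replacing $f$ by $f/\lambda$ shows that
$$\omega_\rho(\lambda\varepsilon)\le\lambda\,\omega_\rho(\varepsilon)\qquad\text{for }\lambda\ge1.\tag{7}$$

### 4.2 Randomly stopped Langevin Monte Carlo

**Algorithm 1.** The inputs are a measurable field $\hat s$, an initial density $p_0$, a horizon $T$ and a step size $h$.

1. Draw $Y_0\sim p_0$ and $S\sim\mathrm{Unif}[0,T]$ independently.
2. For $kh\le t\le(k+1)h$, set $Y_t=Y_{kh}+(t-kh)\,\hat s(Y_{kh})+\sqrt2\,(B_t-B_{kh})$.
3. Return $Y_S$.

This takes $\lfloor S/h\rfloor$ ordinary LMC steps and one shorter step. We denote the law of the output, given $\hat s$, by $\hat\rho$.

**Theorem 4.** *Let $\rho$ be any positive $C^1$ density satisfying (2), and let $\varepsilon>0$.*

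1. *Suppose $p_0\le A\rho$, $2dh\le1$, and $T=w/\varepsilon^2$ for some $w\ge\omega_\rho(\varepsilon)$. Then*
$$\mathrm{TV}(\hat\rho,\rho)\le Aw\Big(1+\frac{\eta^2}{\varepsilon^2}\Big),\qquad\text{where }\eta=\sqrt{R(\hat s,\rho)}+2L(2dh)^{\gamma/2}.$$
2. *For every probability law $\nu$, there is a density $q$ with $\frac12\le q/\rho\le\frac32$, the ratio being smooth and constant outside a compact set, such that*
$$R(s_\rho,q)\le\varepsilon^2\qquad\text{and}\qquad\mathrm{TV}(\nu,q)\ge\frac{\omega_\rho(\varepsilon)}5\ge\frac{\omega_q(\varepsilon)}{25}.$$

We prove Theorem 4 in Appendix C.1. In part 2, $s_\rho$ is an $\varepsilon$-accurate score for $q$, and $\rho\le2q$ is a warm start for $q$. Whatever a sampler outputs from these inputs, its error is at least a constant times the modulus on some target consistent with them. Part 1 attains that order.

**Remark.** The usual analysis bounds the distance between the exact and approximate path laws by $O(\varepsilon\sqrt T)$ and adds the mixing error. By Corollary 2, optimizing that bound over $T$ gives $\varepsilon^{2/(\theta+1)+o(1)}$ for $\kappa>3$. At $\kappa=10$ this is about $\varepsilon^{0.746}$, whereas the optimal error is of order $\varepsilon$. Our gain comes from the small variance of time averages. The path laws are at Hellinger distance $O(\sqrt w)$ and a time average has standard deviation $O(\sqrt w)$, so its mean moves by only $O(w)$.

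### 4.3 Minimax error

**Theorem 5.** *As $\varepsilon\to0$,*
$$\mathfrak M(\varepsilon)\asymp\varepsilon\qquad\text{if }1<\kappa<7+4\sqrt2,$$
$$\mathfrak M(\varepsilon)=\varepsilon^{16(\kappa-1)/(\kappa+1)^2}\,e^{O(\sqrt{\log(1/\varepsilon)})}\qquad\text{if }\kappa\ge7+4\sqrt2.$$
*Algorithm 1 attains the upper bounds from the uniform distribution on the unit ball, using $O(\varepsilon^{-2-2/\gamma})$ evaluations of $\hat s$. Its horizon and step size depend only on $\varepsilon$, $d$ and the class parameters.*

We prove Theorem 5 in Appendix C.2. To see why there is a second threshold, consider a distant mode of mass $m$. It can be separated from the bulk by a valley of mass about $m^\theta$, so changing its weight by a constant factor costs a score error of about $m^{\theta/2}$. Mixing slows down once $\theta>1$, but the hidden mass exceeds the score error only when $\theta>2$.

## 5 Application to private score release

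Fix $\alpha>0$, $\beta\in(0,1]$ and $\kappa>2$, and put
$$r_n=\max\big\{n^{-2\gamma/(d+2\gamma+2)},\ (n\alpha)^{-2\gamma/(d+\gamma+1)}\big\}.$$
Gao et al. (2026, Section 3) construct an $(\alpha,\beta)$-DP estimator from $n$ observations that satisfies, for large $n$,
$$\sup_{\rho\in\mathcal P}\mathbb E\,R(\hat s,\rho)\le Cr_n\log^2n.\tag{8}$$
By construction, it also satisfies $\sup_x|\hat s(x)|^2\le C\log n$.

**Theorem 6.** *Let $\zeta=\min\{1/2,\,1/\theta(\kappa)\}$.*

1. *For any $(\alpha,\beta)$-DP estimator satisfying (8), Algorithm 1 gives an $(\alpha,\beta)$-DP distribution estimate with $\sup_{\rho\in\mathcal P}\mathbb E\,\mathrm{TV}(\hat\rho,\rho)\le r_n^{\zeta+o(1)}$.*
2. *There is an $(\alpha,\beta)$-DP estimator $\tilde s$ satisfying (8) such that every sampler $\Psi$ has $\sup_{\rho\in\mathcal P}\mathbb E\,\mathrm{TV}(\Psi(\tilde s),\rho)\ge r_n^{\zeta+o(1)}$.*

We prove Theorem 6 in Appendix D. A private score release alone thus always permits sampling at a polynomial rate. With the histogram, Gao et al. reach the faster rate $r_n^{(\gamma+1)/(2\gamma)}$ up to logarithms. Part 2 shows that the guarantee (8) cannot yield that rate by itself, and that the exponent it does yield tends to zero like $8/\kappa$.

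## 6 Discussion

Sub-Gaussian tails and a smooth score together allow sampling from a clean score estimate, at a rate determined by $\xi^2L$. Three questions remain. At $\kappa=7+4\sqrt2$, Theorem 5 gives $\varepsilon^{1+o(1)}$ but does not decide whether the error is exactly linear. Theorem 4 needs an upper bound on $\omega_\rho(\varepsilon)$ to set the horizon, and an adaptive choice would be useful. Finally, Theorem 6 concerns what a risk bound guarantees. A particular estimator may carry more information about the weights of the modes than its risk reveals.

## Appendix A. Proof of the inequalities in Theorem 1

Throughout this appendix, $\rho=e^{-V}\in\mathcal G(\xi,K,L,\Delta)$ has mean $\mu$.

### A.1 Technical lemmas

**Lemma 7.** *The function $V$ has a global minimizer $x_0$, with $|x_0-\mu|+|V(x_0)|\le C$. The function $U(x)=V(x_0+x)-V(x_0)\ge0$ satisfies*
$$\frac{|x|^2}{2\xi^2}-C(1+|x|)\le U(x)\le\frac L2|x|^2+\Delta|x|,\qquad|\nabla U(x)|\le C(1+|x|).\tag{9}$$

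*Proof.* Integrating (4) gives
$$V(x+z)\le V(x)+\langle\nabla V(x),z\rangle+\tfrac L2|z|^2+\Delta|z|.\tag{10}$$
Restrict the moment generating function to the unit ball around $x$. By (10) and Jensen's inequality,
$$e^{\xi^2|u|^2/2}\ge c\,e^{\langle u,x-\mu\rangle-V(x)}\int_{|z|\le1}e^{\langle u-\nabla V(x),z\rangle}dz\ge c\,e^{\langle u,x-\mu\rangle-V(x)}.$$
Taking $u=(x-\mu)/\xi^2$ yields $V(x)\ge|x-\mu|^2/(2\xi^2)-C$, so a minimizer exists.

The ball of radius $\xi\sqrt{2d}$ around $\mu$ has mass at least $1/2$, so $V(x_0)\le C$. These two bounds give the claims about $x_0$ and the lower bound on $U$. The upper bound on $U$ is (10) at $x_0$.

Finally, apply (10) in the direction $-\nabla U$ and use $U\ge0$. This gives $(|\nabla U|-\Delta)_+^2\le2LU$, which proves the gradient bound. ∎

From now on we translate so that $x_0=0$. Then $\rho\asymp e^{-U}$ and $|x|\le C(1+\sqrt{U(x)})$. Splitting the integral at $|x|^2=8\xi^2\ell$ gives, for $\ell\ge1$,
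$$\rho(U\ge\ell)\le C\int\min\{e^{-\ell},e^{-|x|^2/(4\xi^2)}\}\,dx\le e^{-\ell+C\sqrt\ell}.\tag{11}$$

**Lemma 8.** *Fix a unit vector $e$ and let $v(r)=U(re)$. For all $0\le r\le t$:*

1. *if $b<a$, then $v'(r)\ge cr-C$;*
2. *if $b\le a$, then $v(t)-v(r)\ge t-r-C$;*
3. *if $b>a$, then $v(r)\le\theta v(t)+C(1+\sqrt{v(t)})$.*

*Proof.* Note that $v(0)=v'(0)=0$. We first derive three estimates, for $0\le x<y$ and $p\ge0$.

If $v'(x),v'(y)\le p$, then (4) gives $v'(r)\le p+\Delta+\min\{L(r-x),K(y-r)\}$ on $(x,y)$. The minimum has integral $(y-x)^2/(2a)$, so
$$v(y)-v(x)\le\frac{(y-x)^2}{2a}+(p+\Delta)(y-x).\tag{12}$$
If $v'(x)=v'(y)=0$, then likewise $v'(r)\ge-\Delta-\min\{K(r-x),L(y-r)\}$, so
$$v(x)-v(y)\le\frac{(y-x)^2}{2a}+\Delta(y-x).\tag{13}$$
If $v'(y)\le p$, then $v(y+u)\le v(y)+(p+\Delta)u+Lu^2/2$ for $u\ge0$. Take $u=y/(Lb)$, for which $(y+u)^2/\xi^2-Lu^2=y^2/b$. The lower bound in (9) gives
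$$v(y)\ge\frac{y^2}{2b}-C(1+y)-Cpy.\tag{14}$$

*Part 1.* Apply (12) with $x=0$, and (14), both with $p=v'(y)_+$. Since $1/b>1/a$, we obtain $v'(y)_+\ge cy-C$ for $y\ge1$. This proves the claim for large $y$, and (9) covers the remaining range.

*Part 2.* Suppose that $x<y$ and $v'(x),v'(y)\le1$. Apply (12) on $[0,x]$ and on $[x,y]$, and compare with (14):
$$\frac{y^2}{2a}\le\frac{y^2}{2b}\le\frac{x^2+(y-x)^2}{2a}+C(1+y).$$
Hence $x(y-x)\le C_1(1+y)$ for a constant $C_1$. If $x\ge r_0:=\max\{1,2C_1\}$, this forces $y-x\le4C_1$.

Let $J$ be the convex hull of $\{r\ge r_0:v'(r)\le1\}$. It has length at most $4C_1$. If it is nonempty, then $v'=1$ at its right endpoint, so $v'\ge-C$ on $J$ by (4). Also $v'\ge-C$ on $[0,r_0]$ by (9), and $v'>1$ everywhere else. Integrating $v'$ proves the claim.

*Part 3.* We may assume $v(r)>v(t)$. Let $x$ maximize $v$ on $[0,t]$, and let $y$ minimize $v$ on $[x,\infty)$. Both are interior points, so $v'(x)=v'(y)=0$. Moreover, $v(x)\ge v(r)$ and $v(y)\le v(t)$.

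Put $\lambda=(a+b)/(2b)<1$, so that $\lambda^2/a=\theta/b$ and $(1-\lambda)^2/a=(\theta-1)/b$. If $x\le\lambda y$, then (12) on $[0,x]$ gives
$$v(x)\le\theta\frac{y^2}{2b}+\Delta y.$$
If $x>\lambda y$, then (13) gives
$$v(x)\le v(y)+(\theta-1)\frac{y^2}{2b}+\Delta y.$$
In both cases, (14) yields $v(x)\le\theta v(y)+C(1+y)$. The claim follows from $y\le C(1+\sqrt{v(y)})$. ∎

### A.2 The Poincaré and weak Poincaré inequalities

By density we may take $f$ smooth. Let $c_f$ be its Lebesgue average over $\{|x|\le2\}$. Since $\rho\asymp1$ on this ball, the Poincaré inequality of the ball gives
$$\int_{|x|\le2}(f-c_f)^2dx\le C\mathcal E_\rho(f).\tag{15}$$
For a unit vector $e$, write $G(r)=|\nabla f(re)|$. For $t\ge2$,
$$(f(te)-c_f)^2\le2\int_1^2(f(re)-c_f)^2dr+2\Big(\int_1^tG(r)\,dr\Big)^2.$$
We integrate this against $e^{-v(t)}t^{d-1}\,dt\,de$. By (9) and (15), the first term contributes at most $C\mathcal E_\rho(f)$. For the second term, set $I(e)=\int_1^\infty G(r)^2e^{-v(r)}r^{d-1}dr$, and note that $\int I(e)\,de\le C\mathcal E_\rho(f)$.

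Suppose $b\le a$. Cauchy–Schwarz gives $(\int_1^tG)^2\le2\int_1^tG(r)^2e^{(t-r)/2}dr$. For $1\le r\le t$, Lemma 8(2) gives
$$e^{-v(t)}t^{d-1}\le Ce^{-v(r)}r^{d-1}\,e^{-(t-r)}(1+t-r)^{d-1}.$$
By Fubini's theorem, the integral of the second term over $t$ is at most $CI(e)$. This proves part 2 of Theorem 1.

Suppose $b>a$, and restrict to those $t$ with $v(t)\le\ell$. Then $t\le C\sqrt\ell$, and Lemma 8(3) gives $v(r)-v(t)\le(\theta-1)\ell+C\sqrt\ell$ for $r\le t$. Therefore
$$e^{-v(t)}\Big(\int_1^tG\Big)^2\le t\,e^{(\theta-1)\ell+C\sqrt\ell}I(e).$$
Integrating, and absorbing powers of $\ell$ into the exponential, we obtain
$$\int_{U\le\ell}(f-c_f)^2\rho\le e^{(\theta-1)\ell+C\sqrt\ell}\,\mathcal E_\rho(f).\tag{16}$$
Together with (11), this proves part 3.

### A.3 The log-Sobolev inequality

Let $b<a$, and take $f\in C_c^\infty$ with $\rho(f^2)=1$. Lemma 8(1) gives $\langle\nabla V(x),x\rangle\ge c|x|^2-C$. Integration by parts gives
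$$\rho(f^2\langle\nabla V,x\rangle)=d+2\rho(f\langle x,\nabla f\rangle).$$
By Cauchy–Schwarz, $\rho(f^2|x|^2)\le C(1+\mathcal E_\rho(f))$.

The Euclidean log-Sobolev inequality implies $\int g^2\log g^2\,dx\le\int|\nabla g|^2dx$ when $\int g^2dx=1$. Applying it to $g=f\sqrt\rho$ and using (9),
$$\operatorname{Ent}_\rho(f^2)\le2\mathcal E_\rho(f)+\rho\big(f^2(\tfrac12|\nabla V|^2+V)\big)\le C(1+\mathcal E_\rho(f)).$$
This is a defective log-Sobolev inequality. Combined with a Poincaré inequality, it implies a log-Sobolev inequality whose constant depends only on the constants of the two (Bakry, Gentil and Ledoux, 2014, Proposition 5.1.3). This proves part 1. ∎

## Appendix B. Extremal densities

### B.1 Construction

Let $K<\infty$ and $b\ge a$. We work in dimension one. For larger $d$, take the product with $N(0,L^{-1}I_{d-1})$, which preserves every property used below.

For a large parameter $y$, set
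$$z=\frac{a+b}{2b}\,y+3,\qquad W=\frac{y(2z-y)}{2a}=\frac{y^2}{2b}+\frac{3y}a,\qquad x_-=\frac z{aL},\qquad x_+=x_-+\frac y{aK},$$
and define
$$u(x)=\begin{cases}Lx^2/2,&x\le x_-,\\ z^2/(2a)-K(x-z)^2/2,&x_-\le x\le x_+,\\ W+L(x-y)^2/2,&x\ge x_+.\end{cases}$$
The values agree at both junctions, and so do the slopes, which equal $z/a$ and $(z-y)/a$. Hence $u\in C^1$ and $-K\le u''\le L$ almost everywhere.

If $b=a$, let $V_0=u$. If $b>a$, then $x_-<z<x_+$ for large $y$, and we insert a flat piece at the local maximum:
$$V_0(x)=u(x)\ \ (x\le z),\qquad V_0(x)=u(z)\ \ (z\le x\le z+1),\qquad V_0(x)=u(x-1)\ \ (x\ge z+1).$$
In this case we also put $m=\min\{K,L\}$ and define
$$V_1(x)=V_0(x)+m\int_{-\infty}^{x-z}\big(\min\{t,1-t\}\big)_+\,dt.$$
Each $V_j$ is $C^1$ with $-K\le V_j''\le L$ almost everywhere. Let $\rho_j=e^{-V_j}/Z_j$.

**Lemma 9.** *As $y\to\infty$, we have $Z_j\to\sqrt{2\pi/L}$, and the mean of $\rho_j$ tends to zero. For large $y$, the density $\rho_j$ is $\xi$-sub-Gaussian.*

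*Proof.* We first show that
$$V_j(x)\ge\frac{(x+1)^2}{2\xi^2}\qquad\text{for }x\ge x_-.\tag{17}$$
Since $V_1\ge V_0$, it suffices to treat $j=0$. The bound holds at $x_-$ for large $y$, because $L>\xi^{-2}$.

The last parabola is $W+L(x-y')^2/2$ with $y'\in\{y,y+1\}$, and $W\ge(y'+1)^2/(2b)$ for $y\ge2$. On this piece, (17) follows from the Cauchy–Schwarz bound
$$(x+1)^2\le\Big(b+\frac1L\Big)\Big(\frac{(y'+1)^2}b+L(x-y')^2\Big).$$
Between $x_-$ and the last parabola, $V_0$ is concave, so (17) holds there as well.

It follows that $e^{-V_j(x)}\le e^{-x^2/(2\xi^2)}$ everywhere, while $V_j(x)\to Lx^2/2$ pointwise. Dominated convergence gives the limits of $Z_j$ and of the mean $\mu_j$. It also shows that the centered cumulant generating function $\Lambda$ satisfies $\Lambda''\to1/L<\xi^2$ uniformly on $[-1,1]$. Thus $\Lambda(t)\le\xi^2t^2/2$ for $|t|\le1$ and large $y$.

Uniformly over $|t|\ge1$, splitting the integral at $x_-$ and using (17) gives
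$$e^{\Lambda(t)-\xi^2t^2/2}\le(1+o(1))\,e^{-bt^2/2+|t\mu_j|}+\frac1{Z_j}\int_{x_-}^\infty e^{[(x-\mu_j)^2-(x+1)^2]/(2\xi^2)}dx.$$
The right side is at most $e^{-b/4}+o(1)$, which is below one for large $y$. ∎

Thus $\rho_j\in\mathcal G(\xi,K,L,0)$ for large $y$. If $K=L$, its score is $L$-Lipschitz, so $\rho_j\in\mathcal P$ for large $y$, whatever the values of $\gamma$ and $M$.

### B.2 Sharpness in Theorem 1

Suppose $b=a$. Then $x_+-y=3/(aL)$ does not depend on $y$. For $f(x)=\min\{1,(x-x_+)_+\}$, each of $\rho_0(f^2)$, $\mathcal E_{\rho_0}(f)$ and $\rho_0(f>0)$ is therefore a fixed multiple of $e^{-W}/Z_0$. Jensen's inequality gives
$$\operatorname{Ent}_{\rho_0}(f^2)\ge\rho_0(f^2)\log\frac1{\rho_0(f>0)}\ge cW\,\mathcal E_{\rho_0}(f).$$
Since $W\to\infty$, there is no uniform log-Sobolev inequality.

Suppose $b>a$, and let $f(x)=\min\{1,(x-z)_+\}$. The last parabola carries mass at least $ce^{-W}$, and $\rho_1=(Z_0/Z_1)e^{-m/4}\rho_0$ on $\{f=1\}$. Hence, for large $y$,
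$$\rho_0(f=0)\ge\tfrac12,\qquad\rho_0(f=1)\ge ce^{-W},\qquad\mathrm{TV}(\rho_0,\rho_1)\ge ce^{-W}.\tag{18}$$
Both $f'$ and $V_1'-V_0'$ are bounded and supported on the flat piece, whose height is $z^2/(2a)=\theta W+O(\sqrt W)$. Therefore
$$\rho_0(0<f<1)+\mathcal E_{\rho_0}(f)+R(s_{\rho_1},\rho_0)\le e^{-\theta W+C\sqrt W}.\tag{19}$$
Every sufficiently large $W$ arises from some $y$.

By (18), $\operatorname{Var}_{\rho_0}(f)\ge ce^{-W}$. Since $\theta>1$, (19) rules out a uniform Poincaré inequality. If (6) held with some $\theta'<\theta$, then taking $\ell=(1+\delta)W$ for a small fixed $\delta>0$ would give $\operatorname{Var}_{\rho_0}(f)=o(e^{-W})$, a contradiction. ∎

### B.3 Proof of Corollary 2

Let $p_0$ be the uniform density on the unit ball. For $\rho\in\mathcal P$, Lemma 7 gives $|x_0|\le M+C$ and hence $\rho\ge c$ on that ball. Thus
$$p_0\le A\rho\qquad\text{with one constant }A\text{ for all }\rho\in\mathcal P.\tag{20}$$

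**Upper bound.** For $0\le g\le1$, combine $\frac d{dt}\operatorname{Var}_\rho(P_tg)=-2\mathcal E_\rho(P_tg)$ with (6) and Grönwall's inequality:
$$\operatorname{Var}_\rho(P_tg)\le\exp\big(-2te^{-(\theta-1)\ell-C\sqrt\ell}\big)+e^{-\ell+C\sqrt\ell}.$$
Choose $\ell=(\log t-C_1\sqrt{\log t})/(\theta-1)$ with $C_1$ large. The bound becomes $t^{-1/(\theta-1)}e^{C\sqrt{\log t}}$. The upper bound now follows from (20) and Cauchy–Schwarz, because
$$\mathbb Eg(X_T)-\rho(g)=\operatorname{Cov}_\rho\big(P_{T/2}(p_0/\rho),P_{T/2}g\big).$$

**Lower bound.** Take $\rho_0$ and $f$ from (18) and (19). Since $f$ vanishes on the unit ball, $p_0\le A(1-f)\rho_0$. By (5),
$$\mathbb Ef(X_T)\le A\langle1-f,P_Tf\rangle=A\big(\langle f,1-f\rangle+\langle f,f-P_Tf\rangle\big)\le A(1+T)e^{-\theta W+C\sqrt W}.$$
For $W=(\log T+C_1\sqrt{\log T})/(\theta-1)$ with $C_1$ large, this is $o(e^{-W})$, whereas $\rho_0(f)\ge ce^{-W}$. Finally, $1/(\theta-1)=8(\kappa-1)/(\kappa-3)^2$. ∎

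### B.4 Proof of Proposition 3

We construct a centered density with a globally Lipschitz score, so by scaling we may take $L=1$. Constants in this proof do not depend on $d$.

Fix $\sigma^2\in(1,\kappa)$. Choose an even $\chi\in C_c^\infty(\mathbb R)$ with $|\sigma^{-2}+\chi''|\le1$ and $\chi''(0)<-2\sigma^{-2}$. This is possible because $\sigma>1$: take $\chi''$ negative near zero, and small and positive further out, with total integral zero. For small $t>0$, put
$$u(r)=\frac{r^2}{2\sigma^2}+t^2\chi\Big(\frac{r-\sigma}t\Big),\qquad\rho(x)\propto e^{-d\,u(|x|/\sqrt d)}.$$
The Hessian of the potential has eigenvalues $u''(r)$ and $u'(r)/r$, which lie in $[-1,1]$ for small $t$.

The density $\rho$ is at most $e^{\eta d}$ times that of $N(0,\sigma^2I)$, where $\eta=2t^2\|\chi\|_\infty$. Fix a small $\delta>0$. For $|v|^2\ge\delta d$, this gives
$$\log\mathbb Ee^{\langle v,X\rangle}\le\Big(\frac\eta\delta+\frac{\sigma^2}2\Big)|v|^2.$$
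For $|v|^2\le\delta d$, rotation invariance and Jensen's inequality give
$$\log\mathbb Ee^{\langle v,X\rangle}\le\log\mathbb Ee^{|v|^2|X|^2/(2d)}\le\frac{|v|^2}{\delta d}\log\mathbb Ee^{\delta|X|^2/2}\le\frac{|v|^2}\delta\Big(\eta-\frac12\log(1-\delta\sigma^2)\Big).$$
Choosing first $\delta$ and then $t$ small makes both bounds at most $\kappa|v|^2/2$. Hence $\rho\in\mathcal P$.

The variable $|X|/\sqrt d$ has density proportional to $r^{-1}e^{-dF(r)}$, where $F(r)=u(r)-\log r$ has a strict local maximum at $\sigma$. So for some $c>0$ there is an interval $J$ around $\sigma$ on which $F\ge F(\sigma)-c$, with an interval on each side on which $F\le F(\sigma)-2c$. A radial function rising linearly from $0$ to $1$ across $J$ then satisfies $\mathcal E_\rho(f)\le Ce^{-cd}\operatorname{Var}_\rho(f)$. ∎

## Appendix C. Proofs for sampling from a clean score estimate

### C.1 Proof of Theorem 4

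Let $\mathbb P_\rho$ and $\mathbb P$ be the laws on $C([0,T];\mathbb R^d)$ of the exact diffusion started from $\rho$ and from $p_0$. Then $\mathbb P\le A\mathbb P_\rho$. Let $\mathbb Q$ be the law of $(Y_t)_{t\le T}$. Fix a measurable $g$ with values in $[0,1]$, and define the path functional
$$\bar g=\frac1T\int_0^Tg(X_t)\,dt-\rho(g).$$
Then $|\bar g|\le1$ and $\hat\rho(g)-\rho(g)=\mathbb E_{\mathbb Q}\bar g$.

**Step I: Time averages of the exact diffusion.** For $t\le T$, let $F_t=T^{-1}\int_0^tP_rg\,dr$. This function takes values in $[0,1]$, lies in the domain of $\mathcal L$, and satisfies $\mathcal LF_t=(P_tg-g)/T$. Write $\delta^2=\mathcal E_\rho(F_t)$. By (5) and (7),
$$\delta^2=\frac{\langle F_t-\rho(F_t),\,g-P_tg\rangle}T\le\frac{\omega_\rho(\delta)}T\le\varepsilon^2\max\Big\{1,\frac\delta\varepsilon\Big\}.$$
This forces $\delta\le\varepsilon$. Consequently $\|F_t-\rho(F_t)\|_1\le w$ for all $t\le T$.

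Since $0\le p_0/\rho\le A$ and $\rho(F_T)=\rho(g)$, we obtain
$$|\mathbb E_{\mathbb P}\bar g|=|p_0(F_T)-\rho(F_T)|\le\frac{Aw}2.\tag{21}$$
Similarly $\operatorname{Cov}_\rho(g,F_t)\le w/2$. By stationarity,
$$\mathbb E_{\mathbb P}\bar g^2\le A\,\mathbb E_{\mathbb P_\rho}\bar g^2=\frac{2A}T\int_0^T\operatorname{Cov}_\rho(g,F_t)\,dt\le Aw.\tag{22}$$

**Step II: Distance between the path laws.** Under $\mathbb P_\rho$, (5) gives $\mathbb E(f(X_t)-f(X_0))^2\le2t\mathcal E_\rho(f)$. Applying this to truncated coordinates and using Fatou's lemma yields $\mathbb E|X_t-X_0|^2\le2dt$. Put $t^-=h\lfloor t/h\rfloor$. By (3) and the triangle inequality in $L^2$,
$$\mathbb E_{\mathbb P_\rho}|\hat s(X_{t^-})-s_\rho(X_t)|^2\le\eta^2.$$

Both drifts are bounded along every continuous path on $[0,T]$. Hence $\mathbb P$ and $\mathbb Q$ are equivalent to the law of $X_0+\sqrt2B$, with densities given by Girsanov's formula (Liptser and Shiryaev, 2001, Theorem 7.7). The squared Hellinger distance $\mathsf H^2=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q})^2$ therefore satisfies
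$$\mathsf H^2\le\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)=\frac14\int_0^T\mathbb E_{\mathbb P}|\hat s(X_{t^-})-s_\rho(X_t)|^2dt\le\frac{Aw\eta^2}{4\varepsilon^2}.\tag{23}$$

**Step III: Combining the bounds.** For $p,q\ge0$ we have $|q-p|\le2\sqrt p\,|\sqrt q-\sqrt p|+(\sqrt q-\sqrt p)^2$. Apply this to the densities of $\mathbb P$ and $\mathbb Q$, and use Cauchy–Schwarz and (21)–(23):
$$|\mathbb E_{\mathbb Q}\bar g|\le|\mathbb E_{\mathbb P}\bar g|+2\mathsf H\sqrt{\mathbb E_{\mathbb P}\bar g^2}+\mathsf H^2\le Aw\Big(\frac12+\frac\eta\varepsilon+\frac{\eta^2}{4\varepsilon^2}\Big)\le Aw\Big(1+\frac{\eta^2}{\varepsilon^2}\Big).$$
Taking the supremum over $g$ proves part 1.

**Step IV: Lower bound.** By cutting off, mollifying and slightly rescaling a near-maximizer, choose $f\in C_c^\infty$ with $0\le f\le1$, $\mathcal E_\rho(f)\le\varepsilon^2$ and $\|f-\rho(f)\|_1\ge\frac45\omega_\rho(\varepsilon)$. Let $q_\pm=\rho\,\big(1\pm\frac12(f-\rho(f))\big)$. Then
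$$R(s_\rho,q_\pm)=\int\frac{|\nabla f|^2}{4\,q_\pm/\rho}\,\rho\le\frac{\varepsilon^2}2,\qquad\mathrm{TV}(q_+,q_-)=\frac12\|f-\rho(f)\|_1\ge\frac25\omega_\rho(\varepsilon).$$
One of the two densities, call it $q$, is at distance at least $\omega_\rho(\varepsilon)/5$ from $\nu$.

For every test function $g$ we have $\mathcal E_\rho(g)\le2\mathcal E_q(g)$ and $q(|g-q(g)|)\le3\|g-\rho(g)\|_1$. By (7), $\omega_q(\varepsilon)\le3\sqrt2\,\omega_\rho(\varepsilon)\le5\,\omega_\rho(\varepsilon)$. ∎

### C.2 Proof of Theorem 5

**Upper bound.** We first bound $\omega_\rho(\varepsilon)$ uniformly over $\mathcal P$. For $\kappa\le3$, the Poincaré inequality gives $\omega_\rho(\varepsilon)\le C\varepsilon$.

For $\kappa>3$, let $0\le f\le1$ and $\mathcal E_\rho(f)\le\varepsilon^2$. Apply Cauchy–Schwarz on each shell $\{k-1\le U<k\}$, using (11) and (16). For every integer $\ell\ge1$,
$$\|f-\rho(f)\|_1\le2\|f-c_f\|_1\le\varepsilon\sum_{k=1}^\ell e^{(\theta/2-1)k+C\sqrt k}+e^{-\ell+C\sqrt\ell}.$$
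If $\theta<2$, let $\ell\to\infty$. Otherwise take $\ell=\lceil(2/\theta)\log(1/\varepsilon)\rceil$. This gives $\omega_\rho(\varepsilon)\le w(\varepsilon)$, where
$$w(\varepsilon)=C\varepsilon\quad\text{if }\theta<2,\qquad w(\varepsilon)=\varepsilon^{2/\theta}e^{C\sqrt{\log(1/\varepsilon)}}\quad\text{if }\theta\ge2.$$

Run Algorithm 1 with $T=w(\varepsilon)/\varepsilon^2$ and with $h$ defined by $2L(2dh)^{\gamma/2}=\varepsilon$. For small $\varepsilon$, Theorem 4 and (20) give, for every $\hat s$,
$$\mathrm{TV}(\hat\rho,\rho)\le A\,w(\varepsilon)\Big(3+\frac{2R(\hat s,\rho)}{\varepsilon^2}\Big).\tag{24}$$
This proves the upper bound. The number of evaluations is at most $1+T/h=O(\varepsilon^{-2-2/\gamma})$.

**Lower bound.** Suppose that $\rho_0,\rho_1\in\mathcal P$ and $R(s_{\rho_1},\rho_0)\le\varepsilon^2$. The input $s_{\rho_1}$ is then admissible for both targets, so $\mathfrak M(\varepsilon)\ge\mathrm{TV}(\rho_0,\rho_1)/2$.

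For $\theta<2$, take $N(0,L^{-1}I)$ and its translate by a vector of length $\varepsilon/L$. Their distance is at least $c\varepsilon$.

For $\theta\ge2$, take the pair from Appendix B.1 with $K=L$ and $W=(2/\theta)\log(1/\varepsilon)+C_1\sqrt{\log(1/\varepsilon)}$. For $C_1$ large, (19) gives $R(s_{\rho_1},\rho_0)\le\varepsilon^2$, and (18) gives $\mathrm{TV}(\rho_0,\rho_1)\ge\varepsilon^{2/\theta}e^{-C\sqrt{\log(1/\varepsilon)}}$. Finally, $2/\theta=16(\kappa-1)/(\kappa+1)^2$. ∎

## Appendix D. Proof of Theorem 6

Let $\varepsilon_n^2=C_0r_n\log^2n$, with $C_0$ large enough to dominate the bound (8) at both sample sizes $n$ and $\lfloor n/2\rfloor$. Part 1 follows by taking expectations in (24) with $\varepsilon=\varepsilon_n$. Privacy follows from post-processing.

For part 2, let $\rho_0,\rho_1$ be the pair used in Appendix C.2 with $\varepsilon=\varepsilon_n$. Write $s_1=s_{\rho_1}$, and note that $|s_1(x)|\le C(1+|x|)$.

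**Construction.** Compute the estimator $\hat s$ of Gao et al. from the first $\lfloor n/2\rfloor$ observations, and put
$$G(x)=\min\{|\hat s(x)-s_1(x)|^2,\ C_1\log n\}.$$
Choose $C_1$ so that the truncation is inactive on a ball that has mass at least $1-n^{-4}$ under every $\rho\in\mathcal P$. By Cauchy–Schwarz, $\rho(|\hat s-s_1|^2)\le\rho(G)+1/n$ for large $n$.

Let $D$ be the average of $G$ over the remaining observations, plus Laplace noise of scale $2C_1\log n/(n\alpha)$. Set $\tilde s=s_1$ if $D\le20\varepsilon_n^2$, and $\tilde s=\hat s$ otherwise.

**Privacy.** As a function of the first half of the data, $\tilde s$ is a post-processing of $\hat s$. As a function of the second half, given $\hat s$, it is a post-processing of a Laplace mechanism. Hence $\tilde s$ is $(\alpha,\beta)$-DP.

**Risk.** Given $\hat s$, the statistic $D$ has mean $\bar G=\rho(G)$ and variance at most
$$\frac{C\bar G\log n}n+\frac{C\log^2n}{(n\alpha)^2}=o(1)\,\big(\bar G\varepsilon_n^2+\varepsilon_n^4\big).$$
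If $\bar G>40\varepsilon_n^2$, Chebyshev's inequality gives $\bar G\,\Pr(D\le20\varepsilon_n^2\mid\hat s)\le\varepsilon_n^2$ for large $n$. Thus $\mathbb E[\bar G\,\mathbf 1\{D\le20\varepsilon_n^2\}]\le40\varepsilon_n^2$, and for every $\rho\in\mathcal P$,
$$\mathbb E\,R(\tilde s,\rho)\le2\varepsilon_n^2+2\big(40\varepsilon_n^2+1/n\big).$$
So $\tilde s$ satisfies (8), with a larger constant.

**Sampling error.** Under either $\rho_0$ or $\rho_1$, we have $\mathbb E\bar G\le4\varepsilon_n^2$, and hence $\mathbb E|D|\le5\varepsilon_n^2$ for large $n$. By Markov's inequality, $\tilde s=s_1$ with probability at least $3/4$ under both. Every sampler $\Psi$ therefore satisfies
$$\max_{j\in\{0,1\}}\mathbb E_{\rho_j}\mathrm{TV}(\Psi(\tilde s),\rho_j)\ge\frac38\,\mathrm{TV}(\rho_0,\rho_1)\ge r_n^{\zeta+o(1)}.\qquad∎$$
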